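\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\go}{go}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Equilibrium in an ambiguous language:\\ a dichotomy for generic rich games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who interpret a language differently may be able to repair the damage by talking. We ask how much they must say to reach an approximate ex ante equilibrium. They have a common prior and commonly known partitions of $N$ states. Their interpretations of the propositions that describe payoffs differ with probability at most $\eps$, and each knows only her own. For generic finite games satisfying a richness condition, there are exactly two possibilities. If the game is supermodular, then $O(\log(1/\delta))$ bits suffice for a $\delta$-equilibrium once $\eps$ is small enough, independently of $N$. Otherwise, there is a $\delta>0$ such that, for every fixed $\eps>0$, the worst-case cost is $\Omega(N)$ bits, even with public randomness. Up to a constant depending on $\eps$ and the game, this is the cost of reading out an entire interpretation. We also classify all rich $2\times2$ games, without assuming genericity.
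\end{abstract}

\section{Introduction}

Equilibrium analysis assumes that the players understand the description of the game in the same way. If they do, then finding an equilibrium need not involve any communication. They can adopt a rule that selects an equilibrium of each game, and each player can apply the rule on her own.

Descriptions, however, are given in words. Suppose that the payoffs of a supplier and a retailer depend on whether a delivery is ``late''. They may agree about almost every delivery and still classify a few borderline ones differently. They then apply their rule to slightly different games. One would hope that this does little harm, or at least that a short conversation removes the harm.

Halpern and Kets \cite{HK14} introduced structures for such situations, in which each player has her own interpretation of the primitive propositions. They proved that the same formulas are valid with and without ambiguity, and that a modeler can eliminate ambiguity by adding a proposition for each player's reading of each word. They argued that ambiguity should nevertheless be modeled directly, since the players do not have the modeler's point of view; see also \cite{HK12}. We measure the distance between these two points of view by the number of bits the players must exchange in order to play an approximate equilibrium.

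We assume that the game is \emph{rich}. For a player with two actions, this just says that each action is dominant in some circumstances. Our main result is that a generic rich finite game, with any number of players and actions, is at one of two extremes. If it is supermodular, then a bounded number of bits handles all sufficiently small ambiguity, on every information structure. If it is not, then for every positive bound on the ambiguity there are information structures on which the players need a number of bits linear in the number of states. With fewer, they reach a $\delta$-equilibrium only with exponentially small probability. Here $\delta>0$ depends only on the game; it does not shrink with the ambiguity. For rich $2\times2$ games the classification needs no genericity. The well-behaved games are then the supermodular, weighted potential, and weighted zero-sum games, together with those in which one player's incentives do not depend on the other's action.

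Small changes in information have long been known to affect equilibria \cite{Ru89,KM97,WY07}. In that literature the perturbed model is commonly understood. Our difficulty is different. An equilibrium of any one player's version of the game is an approximate equilibrium for all of them, so there is no shortage of suitable strategy profiles. The players just cannot settle on one. Nor is this a failure of existence, as in the infinite game of Simon and Tomkowicz \cite{ST18}; all our structures are finite.

Lower bounds on the communication needed to reach equilibrium are known when each player knows only her own payoffs \cite{HM10,BR17,GR18}. In particular, Ganor and Karthik \cite{GK17} give a bound for Bayesian games that is linear in the number of types. Our players, by contrast, know everyone's payoffs outside an event whose probability is as small as we like compared with $\delta$. The closest work in this respect is that of Ghazi, Komargodski, Kothari, and Sudan \cite{GKKS16}, who show that slight uncertainty about which function is to be computed can make computing it expensive.

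The proof uses several known ideas: simulating circuits by games \cite{DGP09}, forcing a fixed point to the end of a path \cite{HPV89,Ru16}, linearity testing \cite{BLR93}, and long codes \cite{BGS98,Ha01}. Its last step is the argument of Bogdanov and Mossel \cite{BM11} on extracting common randomness; see also \cite{CGMS17}. The main work is to make one fixed game follow an arbitrarily long homotopy while tolerating a fixed fraction of errors. Tolerance of such errors is also central to the recently announced proof of the PCP-for-PPAD conjecture \cite{OA26}, which concerns computation and which we do not use.

Section~\ref{sec:model} gives the model and states the classification. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} the lower bound. We discuss the results in Section~\ref{sec:disc}.

\section{Games and Protocols}\label{sec:model}

\subsection{Structures with ambiguity}

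There are $n\ge2$ players. A \emph{game} $G$ consists of finite action sets $A_i$ with at least two elements, a finite set $\Theta$ of \emph{payoff descriptions}, and payoffs $u_i:A_1\times\cdots\times A_n\times\Theta\to[0,1]$. We think of $\Theta$ as a set of exclusive and exhaustive propositional formulas.

A \emph{frame} consists of a finite state space $\Omega$, a common prior $\nu$, and a partition $\Pi_i$ of $\Omega$ for each player. An \emph{interpretation} is a map $\theta:\Omega\to\Theta$, saying which description is true at each state. A frame together with interpretations $(\theta_1,\ldots,\theta_n)$ is a structure in the sense of \cite{HK14}. We call the interpretations \emph{$\eps$-ambiguous} if the set of states where they do not all agree has probability at most $\eps$.

A strategy $\sigma_i$ assigns a mixed action to each cell of $\Pi_i$. Player $i$ evaluates a profile $\sigma$ using her own interpretation, as in the innermost-scope semantics of \cite{HK14}: her payoff is $\E_\nu\,u_i(\sigma(\omega),\theta_i(\omega))$. Her \emph{regret} is the most she can gain by changing her strategy. The profile is a \emph{$\delta$-equilibrium} if every regret is at most $\delta$. Changing $\theta_i$ on an event of probability $\eps$ changes $i$'s regret by at most $2\eps$.

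\subsection{Reaching equilibrium}

The game and the frame are commonly known, but each player knows only her own interpretation. In a \emph{$k$-bit protocol}, the players publicly exchange at most $k$ bits, in any number of rounds, and then each chooses a strategy. The protocol may depend on the game and the frame, and may use public randomness. The bits and the randomness are unambiguous. Computation is free, and the players follow the protocol.

If $\eps=0$, no communication is needed. If $\eps\le\delta/2$ and there are $N$ states, then $N\lceil\log_2|\Theta|\rceil$ bits suffice for a $\delta$-equilibrium: player~1 announces $\theta_1$, and everyone plays an agreed equilibrium for it.

\begin{definition}
The game $G$ is \emph{robust} if for every $\delta>0$ there are $\eps>0$ and $k$ such that every frame has a deterministic $k$-bit protocol that reaches a $\delta$-equilibrium for all $\eps$-ambiguous interpretations.

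It is \emph{fragile} if there is a $\delta>0$ such that for every $\eps>0$ there is a $c>0$ with the following property. For all large $N$, there are a frame with at most $N$ states and a distribution on $\eps$-ambiguous interpretations under which every protocol using at most $cN$ bits reaches a $\delta$-equilibrium with probability at most $2^{-cN}$.
\end{definition}

\subsection{Classes of games}

A game is \emph{supermodular} if the action sets can be linearly ordered so that, for every payoff description, each player's gain from raising her action is nondecreasing in the others' actions. It is a \emph{weighted potential game} if there are $w_i>0$ and a function $V$ of actions and descriptions such that $w_iu_i-V$ does not depend on $a_i$. A two-player game is \emph{weighted zero-sum} if, instead, $w_1u_1-V$ does not depend on $a_1$ and $w_2u_2+V$ does not depend on $a_2$. The orders and weights may not depend on the description.

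A game is \emph{rich} if it satisfies the following assumptions.
\begin{description}
\item[R1.] Each action of each player is strictly dominant for some payoff description.
\item[R2.] If $\alpha\ne\alpha'$ are mixed actions of a player, then $\alpha$ is strictly better than $\alpha'$ for some payoff description and some actions of the others.
\end{description}
R1 is the richness assumption of \cite{WY07}. For a player with two actions, R2 follows from R1.

A \emph{pair} is an ordered pair $P=(a^+,a^-)$ of distinct actions of one player. Let $P$ belong to $i$, and let $Q=(b^+,b^-)$ belong to $j\ne i$. A \emph{context} $\kappa$ consists of a payoff description and actions for the remaining players. For $l\in\{i,j\}$, define the \emph{cross difference}
\[
\Delta_l(P,Q;\kappa)=\tfrac14\sum_{s,s'\in\{+,-\}}ss'\,u_l(a^s,b^{s'},\kappa).
\]
A game is \emph{generic} if no cross difference is zero and, for some $P$ and $Q$, the vectors $\Delta_i(P,Q;\cdot)$ and $\Delta_j(P,Q;\cdot)$ are linearly independent. When $|\Theta|\ge2$, as R1 requires, this excludes only a null set of payoffs. In a $2\times2$ game we fix a pair for each player and write $\Delta_1,\Delta_2\in\R^\Theta$ for the two vectors.

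\begin{theorem}\label{thm:main}
Let $G$ be a rich game.
\begin{itemize}
\item[(a)] If $G$ is generic, then it is robust if it is supermodular, and fragile otherwise.
\item[(b)] If $G$ is a $2\times2$ game, then it is robust if $\Delta_1$ and $\Delta_2$ are linearly dependent, or if their entries are all nonnegative or all nonpositive. Otherwise it is fragile.
\end{itemize}
\end{theorem}

For example, let the actions be $a,b\in\{\pm1\}$. Suppose that, up to rescaling, the payoffs are $(ab,-ab)$ for one description and $(ab,-2ab)$ for another, and that further descriptions make each action dominant. The first two games are both versions of matching pennies. The difference in stakes is enough to make $G$ fragile.

\section{When a few words suffice}\label{sec:upper}

In this section we show that in three classical families of games the players can each run the same adjustment process privately. They need to agree only on when to stop.

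\begin{theorem}\label{thm:upper}
Supermodular games, weighted potential games, and two-player weighted zero-sum games are robust, with $k=O(\log(1/\delta))$. So are $2\times2$ games with $\Delta_1=0$ or $\Delta_2=0$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $G$. Multiply payoffs by the weights, if any. Number the actions $0,1,\ldots$, in increasing order if $G$ is supermodular. Represent a mixed action by the probabilities $q_r$ of playing an action at least $r$. These range over the polytope $1\ge q_1\ge q_2\ge\cdots\ge0$. Let $h(\sigma,\theta)$ list, for each player and cell, the gradient of her conditional payoff in her own coordinates. In the norm of $L^2(\nu)$,
\begin{equation}\label{eq:lip}
\|h(\sigma,\theta)-h(\sigma',\theta')\|=O\bigl(\|\sigma-\sigma'\|+\nu(\theta\ne\theta')^{1/2}\bigr).
\end{equation}
Fix a small $\gamma>0$ and let $K=\lceil\gamma^{-2}\rceil$. Given a common interpretation $\theta$, start with $\sigma^0=0$, and obtain $\sigma^{t+1}$ by projecting $\sigma^t+\gamma h(\sigma^t,\theta)$ onto the polytopes, cell by cell. Write $d^t=\sigma^{t+1}-\sigma^t$. In each cell, every mixed action $q$ satisfies
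\begin{equation}\label{eq:proj}
\gamma\langle h,q-\sigma^{t+1}\rangle\le\langle d^t,q-\sigma^{t+1}\rangle .
\end{equation}
Hence the regrets at $\sigma^t$ are $O(\E|d^t|/\gamma)$.

If $G$ is supermodular, then $h$ is increasing in $\sigma$. Projection onto a closed convex sublattice also preserves order \cite{To98}. So the sequence $\sigma^t$ increases, and $\E|d^t|=O(1/K)$ for some $t<K$. In a potential game, \eqref{eq:proj} shows that step $t$ raises the expected potential by at least $(1/\gamma-O(1))\|d^t\|^2$, so $\|d^t\|^2=O(\gamma/K)$ for some $t<K$. In a zero-sum game, the usual estimate for projected gradient steps \cite{Zi03} gives
\[
\sum_{t<K}\langle h_i(\sigma^t,\theta),\sigma_i-\sigma_i^t\rangle\le O(1/\gamma+\gamma K)
\]
for every strategy $\sigma_i$. Adding over the two players shows that the average of $\sigma^0,\ldots,\sigma^{K-1}$ has regrets $O(\gamma)$.

In each case, one of these $K+1$ candidates has regrets $O(\sqrt\gamma)$. Choose $\gamma$ of order $\delta^2$ so that they are at most $\delta/2$. Player~1 announces the index of such a candidate for $\theta_1$. Each player $i$ plays her part of the candidate with that index for $\theta_i$. By \eqref{eq:lip}, the resulting profile is within $C_K\sqrt\eps$ of player~1's candidate, where $C_K$ does not depend on the frame. So it is a $\delta$-equilibrium if $\eps$ is small enough.

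Finally, suppose that $G$ is $2\times2$ and, say, $\Delta_1=0$. Then $h_1$ does not depend on $\sigma$. Let $\sigma_1$ be the projection of $h_1/\gamma$ onto $[0,1]$, and let $\sigma_2$ be that of $h_2(\sigma_1,\theta)/\gamma$. The regrets are $O(\gamma)$, and \eqref{eq:lip} applies as before.
\end{proof}

\section{When they do not}\label{sec:lower}

Fragility has a simple source. Let $P$ and $Q$ be pairs of distinct players $i$ and $j$. A \emph{link} from $P$ to $Q$ is a lottery over contexts for which the \emph{push} $F=\E\Delta_j(P,Q;\kappa)$ is nonzero. Its \emph{recoil} is $B=\E\Delta_i(P,Q;\kappa)$. A \emph{loop} is a closed walk of links. It is \emph{negative} if the product of its pushes is negative, and \emph{amplifying} if $\prod|F|>\prod|B|$.

\begin{theorem}\label{thm:lower}
A rich game with a negative amplifying loop is fragile.
\end{theorem}

Before proving this, we derive the classification from it.

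\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\Delta_i(P,Q;\cdot)$ and $\Delta_j(P,Q;\cdot)$ are linearly independent. Then there are two lotteries with nonzero $F$ and $B$ and with different values of $|F/B|$. Using the one with the larger value from $P$ to $Q$, and the other from $Q$ to $P$, gives an amplifying loop. If the graph of links is strongly connected and also has a negative loop, then it has a negative amplifying loop. Indeed, some negative loop then passes through $P$, and we append the amplifying loop a large even number of times.

(a) In a generic game the graph is strongly connected. So it suffices to show that a generic game with no negative loop is supermodular. In such a game we can give each pair a sign so that every push has the product of the signs of its ends. Reversing a pair reverses its sign. Write $a>a'$ if $(a,a')$ is positive. Cross differences between positive pairs are positive, and those of $(a,a'')$ are the sums of those of $(a,a')$ and $(a',a'')$. Hence $>$ is transitive, and the game is supermodular in these orders.

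(b) Write the actions as $a,b\in\{\pm1\}$. Up to terms that a player cannot affect, $u_1=a(c_1+\Delta_1b)$ and $u_2=b(c_2+\Delta_2a)$. If $\Delta_1=\lambda\Delta_2$ with $\lambda\ne0$, then $V=ac_1+\lambda bc_2+\Delta_1ab$ shows that $G$ is weighted potential or weighted zero-sum. If all entries have the same weak sign, $G$ is supermodular. So Theorem~\ref{thm:upper} covers the cases claimed to be robust. In the remaining case $\Delta_1$ and $\Delta_2$ are independent, and some entry of $\Delta_1$ has the opposite sign to some entry of $\Delta_2$. These two entries give a negative loop.
\end{proof}

The proof of Theorem~\ref{thm:lower} takes up the rest of this section. We construct a frame in which the interpretation specifies a vector $u$, and every approximate equilibrium tells two of the players a point $y$ with $\gamma y\approx u$. They must agree on $y$ to within distance~$1$, and $\gamma$ can be as small as we like. This amounts to turning approximate agreement about $u$ into exact agreement, which is expensive. The difficulty is to keep $\delta$ independent of $\gamma$.

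\subsection{Circuits}

A \emph{circuit} is a sequence of instructions, each defining a real function on a finite probability space. Its inputs are functions with values in $[-2,2]$. Numbers are functions on a one-point space, and complex functions are pairs of real ones. A circuit of \emph{size} $K$ has at most $K$ inputs and instructions, of the following two kinds.
\begin{itemize}
\item Set $f(x)=\psi(x,f_1(x),\ldots,f_r(x))$, where the $f_j$ are earlier functions on the same space, $|\psi|\le K$, and $\psi(x,\cdot)$ is $K$-Lipschitz.
\item Set $f(x)=\E[f_1(y)\mid x]$, where $f_1$ is an earlier function and $(x,y)$ is a coupling of the two spaces.
\end{itemize}
Size places no bound on the spaces. A circuit is Lipschitz in $L^2$, with a constant depending only on its size.

A \emph{monomial} is an expression
\[
x\mapsto\E\bigl[\xi\,f_1(y_1)\cdots f_q(y_q)\mid x\bigr].
\]
Here the $f_j$ are inputs, possibly repeated, and $(x,\xi,y_1,\ldots,y_q)$ is a finitely supported random tuple in which $x$ and each $y_j$ have the laws of their spaces.

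\begin{lemma}\label{lem:normal}
Each output of a circuit of size $K$ is uniformly within $\eta$ of a sum of monomials whose number, degrees $q$, and coefficients $|\xi|$ are bounded in terms of $K$ and $\eta$.
\end{lemma}

\begin{proof}
Replace each $\psi(x,\cdot)$ by a Bernstein polynomial on a sufficiently large cube. The degrees and coefficients needed depend only on $K$ and $\eta$. A product of monomials is a monomial, by sampling independently given $x$. A conditional expectation of a monomial is a monomial, by composing couplings.
\end{proof}

Fix a rich game with a negative amplifying loop. Call the owners of the first two pairs of the loop players~1 and~2. Let $\clip$ denote coordinatewise projection onto $[-1,1]$.

\begin{proposition}\label{prop:sim}
For all $K$ and $\eta>0$ there are $\delta_0>0$ and $C$ with the following property. Let $\Gamma$ be a circuit of size $K$ with inputs $H:X\to[-1,1]^3$ and $s:W\to[-1,1]^2$ and with an output $X\to\R^3$, and let $\zeta>0$. Then there are a frame, not depending on $s$, and interpretations $\theta_s$ such that
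\begin{itemize}
\item[(a)] $\nu(\theta_s\ne\theta_{s'})\le C\|s-s'\|_1+\zeta$;
\item[(b)] every $\delta_0$-equilibrium for the common interpretation $\theta_s$ yields an $H$ with $\|H-\clip\Gamma(H,s)\|_1\le\eta$, and each of players 1 and 2 can compute $H$ to within $\eta$ in $L^1$ from her own strategy alone.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Gates.} Approximate $\Gamma$ to within $\eta/10$ as in Lemma~\ref{lem:normal}, and use the identity
\[
t_1\cdots t_q=\frac{q^q}{2^q\,q!}\sum_{e\in\{\pm1\}^q}e_1\cdots e_q\Bigl(\frac1q\sum_je_jt_j\Bigr)^q .
\]
We introduce \emph{gates} $v$, with weights $m_v$ and unknown values $Y_v$. There is one for each coordinate of $H$ and each $x\in X$, weighted by the probability of $x$; we define $H$ by clipping these values. There is also one for each monomial, each value of its tuple, and each $e$, weighted by the probability of the tuple. A gate of the second kind should have the value $\frac1q\sum_je_jf_j(y_j)$. A gate of the first kind should have the value of the sum of monomials, expressed through the identity. These equations have the form
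\begin{equation}\label{eq:gates}
Y_v=c_v(s)+\sum_{v'}J_{vv'}\,\psi_{v'}(Y_{v'}),
\end{equation}
where $\psi_{v'}$ is a bounded power of $\clip$. Since each $y_j$ has the correct marginal, there is a $K'$, depending only on $K$ and $\eta$, that bounds $\sum_vm_v$, $|c_v|$, and $\sum_{v'}|J_{vv'}|$, and for which
\[
\sum_vm_v|J_{vv'}|\le K'm_{v'},\qquad \sum_vm_v|c_v(s)-c_v(s')|\le K'\|s-s'\|_1 .
\]
It suffices to enforce \eqref{eq:gates} with small weighted total error, in such a way that players 1 and 2 can read off $\clip Y_v$.

Take a grid of thresholds $\tau$ in $[-1,1]$, with small mesh $\beta$. Then
\[
\psi_v(Y)=\bar\psi_v+\sum_\tau\psi_{v,\tau}\sgn(Y-\tau)+O(\beta),\qquad |\psi_{v,\tau}|=O(\beta),
\]
for suitable numbers $\bar\psi_v$ and $\psi_{v,\tau}$. The constants in $O(\beta)$ do not depend on $\beta$. All other constants below may depend on $G$, $K$, $\eta$, and $\beta$, but on nothing else.

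\emph{Cells and blocks.} We build the frame by adding blocks of states, specifying their mass, their payoff description, and their cell for each player. We normalize the masses at the end. Each player has a \emph{pinned} cell for each of her actions, at which she is meant to play that action, and one spare cell. Her other cells are \emph{nodes}. A node $p$ comes with a pair $(a^+,a^-)$, and its \emph{value} $a_p$ is the probability of $a^+$ minus that of $a^-$.

Suppose for now that pinned cells play as intended and that nodes use only their pairs. Then the part of the payoff at $p$ that its owner controls is $a_pg_p$, where the \emph{gain} $g_p$ depends on the other nodes. The regret at $p$ is $|g_p|-a_pg_p$. To install a link from $p$ to $p'$ with mass $w$, we add a block of that mass lying in $p$ and $p'$, and realize the lottery over contexts by descriptions and pinned cells. Apart from constants, this adds $wFa_p$ to $g_{p'}$ and $wBa_{p'}$ to $g_p$.

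By R2 and the separating hyperplane theorem, the vectors $u_i(\cdot,a_{-i},\vartheta)$, for $\vartheta\in\Theta$ and all $a_{-i}$, positively span $\R^{A_i}$ modulo constants. So blocks in which the other players are pinned can add any vector, modulo constants, to the payoffs at a node. The mass needed is at most a constant times the norm of the vector.

\emph{Chains.} Let the loop have length $r$, and index its pushes $F_k$ and recoils $B_k$ periodically. Choose $\lambda>1$ and periodic $\bar B_k>|B_k|$ with $\prod_{k<r}|F_k|>\lambda^r\prod_{k<r}\bar B_k$. A \emph{chain} for gate $v$ consists of nodes $p_0,\ldots,p_{\ell-1}$ that follow the loop, where $r$ divides $\ell$. The node $p_0$ is its \emph{head}. Set
\[
w_0=\beta m_v/\bar B_0,\qquad w_{k+1}=w_k|F_k|/(\lambda\bar B_{k+1}),
\]
and install link $k$ from $p_k$ to $p_{k+1}$ with mass $w_k$. The last link, number $\ell-1$, may be installed from $p_{\ell-1}$ to any heads, with total mass at most $w_{\ell-1}$. Since $w_k$ grows geometrically, a bounded $\ell$ makes $w_{\ell-1}/m_v$ exceed any given constant. The \emph{output} of the chain is $\sgn(F_{\ell-1})\,a_{p_{\ell-1}}$.

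For each $v$ and $\tau$ we build two chains, one with $\ell/r$ even and output $o^+_{v,\tau}$, and one with $\ell/r$ odd and output $o^-_{v,\tau}$. Define
\[
Y_v=c_v(s)+\sum_{v'}\Bigl(J_{vv'}\bar\psi_{v'}+\sum_\tau|J_{vv'}\psi_{v',\tau}|\,o^{\pm}_{v',\tau}\Bigr),
\]
where $\pm$ is the sign of $J_{vv'}\psi_{v',\tau}$. Install last links so that each head of gate $v$ receives $m_v$ times the terms involving outputs. By the bounds on $J$, the mass leaving a chain of $v'$ is $O(m_{v'})$, and that entering a head of $v$ is $O(m_v)$. We choose the lengths $\ell$ accordingly.

To supply the term $m_vc_v(s)$ to a head, add a block of mass $O(m_v)$, with the other players pinned, divided into many equal states. On an initial segment use a description that makes $a^+$ dominant, and on the rest one that makes $a^-$ dominant. The length of the segment is an affine function of $c_v(s)$, rounded. This is the only place where $s$ enters, so (a) holds if the division is fine enough.

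Now add vectors at the nodes that set the constants in the gains to
\begin{equation}\label{eq:chain}
|g_{p_0}-m_v(Y_v-\tau)|\le2\beta m_v,\qquad |g_{p_{k+1}}-w_kF_ka_{p_k}|\le w_k|F_k|/\lambda .
\end{equation}
Choose them so that they also make each action outside the node's pair worse than both actions in it by at least $m_v$, whatever the other nodes do and whatever $s$ is. Each node of gate $v$ has mass $O(m_v)$. Finally, give each pinned cell a block, with the others in their spare cells, on which its action is dominant. A bounded mass makes that action better than any other by at least $1$, whatever happens elsewhere. The total mass is bounded above and below by positive constants.

\emph{Equilibria.} In a $\delta_0$-equilibrium, pinned cells deviate with probability $O(\delta_0)$. Correct them. The nodes then leave their pairs with total probability $O(\delta_0)$; correct them too. The total regret is still $O(\delta_0)$. Call gate $v$ \emph{good} if each of its nodes has regret at most $\sqrt{\delta_0}\,m_v$. The other gates have total weight $O(\sqrt{\delta_0})$.

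Let $v$ be good and $|Y_v-\tau|>3\beta$. By \eqref{eq:chain} and induction on $k$, if $\delta_0$ is small then
\[
a_{p_k}=\sgn(F_0\cdots F_{k-1})\sgn(Y_v-\tau)+O(\sqrt{\delta_0}).
\]
Since the loop is negative, $o^\pm_{v,\tau}=\pm\sgn(Y_v-\tau)+O(\sqrt{\delta_0})$. At most seven thresholds are within $3\beta$ of $Y_v$. Hence \eqref{eq:gates} holds with weighted error $O(\beta)+O(\sqrt{\delta_0})$. With the same error, player~1 reads $\clip Y_v$ from the nodes $p_0$, and player~2 reads it from the nodes $p_1$. Choose $\beta$ small, and then $\delta_0$.
\end{proof}

\subsection{A sensitive equation}

We encode a point $x\in\R^m$ by the function $\chi_x(w)=e^{i\langle x,w\rangle}$, where $w$ is a standard Gaussian vector. Norms are now $L^2$ norms, and \emph{all constants in this subsection are absolute}; in particular, they do not depend on $m$. Let $\C=\{c\chi_x:|c|=1,\ x\in\R^m\}$.

We use three facts. First, $\langle\chi_x,\chi_y\rangle=e^{-|x-y|^2/2}$. Thus $\|\chi_x-\chi_y\|\le|x-y|$, and if $\|c\chi_x-\chi_y\|=d$ is small, then $|c-1|+|x-y|=O(d)$. Second, if $w'$ is $\rho$-correlated with $w$, then passing from $f$ to $\E[f(w')\mid w]$ multiplies the Hermite part of degree $k$ by $\rho^k$. Third, hypercontractivity gives $\E|f(w)f'(w')|\le\|f\|_{3/2}\|f'\|_{3/2}$ when $|\rho|\le1/2$; see \cite{OD14}. If $|e|\le2$ and $\|e\|=O(d)$, then $\||e|^2\|_{3/2}=O(d^{4/3})$. So for at most four such functions, and Gaussian vectors with pairwise correlations at most $1/2$ in absolute value,
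\begin{equation}\label{eq:expand}
\Bigl\|\prod_j(1+e_j(w_j))-1-\sum_je_j(w_j)\Bigr\|=O(d^{4/3}).
\end{equation}

Let $w_1,w_2,w_3$ be standard Gaussian vectors with pairwise correlation $-1/2$, so that their sum is zero. For a function $g$ with values in the unit disc, put
\[
D(g)=\E\,|g(w_1)g(w_2)g(w_3)-1|^2 .
\]
Clearly $D(g)\le9\|g-\chi_x\|^2$ for every $x$. We need a converse.

\begin{lemma}\label{lem:test}
$\dist(g,\C)=O(\sqrt{D(g)})$.
\end{lemma}

\begin{proof}
Since $\|1-|g|\|^2\le D(g)$, we may assume that $|g|=1$. Consider, more generally, three functions $g_j$ of modulus one. Let $\Delta=\|\prod_jg_j(w_j)-1\|$ and $d=\max_j\dist(g_j,\C)$. We first show that, for a small constant $d_0$,
\begin{equation}\label{eq:gap}
d\le d_0\quad\text{implies}\quad d\le2\Delta .
\end{equation}
We may assume that $\Delta\le d$. If $c_j\chi_{x_j}$ is nearest to $g_j$, then $\prod_jc_j\chi_{x_j}(w_j)$ is within $4d$ of $1$. The variance of $\sum_j\langle x_j,w_j\rangle$ is $\frac12\sum_{j<k}|x_j-x_k|^2$. Hence $|x_j-x_k|$ and $|c_1c_2c_3-1|$ are $O(d)$. So, after adjusting the $c_j$, we can write $g_j=c_j\chi_x(1+e_j)$ with a common $x$, with $c_1c_2c_3=1$, and with $\|e_j\|=O(d)$.

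By \eqref{eq:expand}, $\|\sum_je_j(w_j)\|\le\Delta+O(d^{4/3})$. Let $e_j'$ be the part of $e_j$ of degree at least two. The variables $e_j'(w_j)$ have pairwise correlations at most $1/4$ in absolute value, so
\[
\tfrac12\sum_j\|e_j'\|^2\le\Bigl\|\sum_je_j'(w_j)\Bigr\|^2\le\Bigl\|\sum_je_j(w_j)\Bigr\|^2 .
\]
Since $\re e_j=-|e_j|^2/2$, H\"older's inequality with exponents $3$ and $3/2$ shows that the affine part of $\re e_j$ has norm $O(d^{4/3})$. If $A$ is the affine part of $\im e_j$, then $1+iA$ is within $O(d^2)$ of $e^{iA}\in\C$. Therefore $d\le\sqrt2\Delta+O(d^{4/3})$, which gives \eqref{eq:gap}.

Now realize $(w_1,w_2,w_3)$ as the value at time $1$ of correlated Brownian motions $B^j$. For $t<1$, let $\Delta_t$ and $d_t$ be the two quantities for the functions $g_j(B^j_t+\sqrt{1-t}\;\cdot\,)$. Then $\Delta_t^2$ is a nonnegative martingale. By Doob's inequality, with probability at least $1/2$ it never exceeds $2\Delta^2$. The class $\C$ is invariant under these changes of variable, so $d_t$ is the largest of the distances from $g_j$ to $\C$ under the Gaussian measures with means $B^j_t$ and variance $1-t$. These measures vary continuously in total variation, so $d_t$ is continuous. Moreover, almost surely
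\[
d_t^2\le\max_j\bigl(2-2\,|\E[g_j(B^j_1)\mid B^j_t]|\bigr)\to0\quad\text{as }t\to1,
\]
by martingale convergence. Fix a path with all these properties. If $3\Delta<d_0$, then \eqref{eq:gap} keeps $d_t$ out of the interval $(3\Delta,d_0]$, so $d\le3\Delta$. If $3\Delta\ge d_0$, the claim is trivial.
\end{proof}

Next we define an operation that rescales the encoded point and reduces errors. For $0\le\alpha\le1$, let $w_j=\alpha w/4+\zeta_j$ for $j=1,\ldots,4$. Here the $\zeta_j$ are independent of $w$, Gaussian with variance $1-\alpha^2/16$, and have pairwise correlation $-1/3$. The $w_j$ are standard, sum to $\alpha w$, and have correlations in $[-1/3,-1/4]$. With $g^*(w)=\overline{g(-w)}$, put
\[
S_\alpha g(w)=\E[g(w_1)g(w_2)g^*(w_3)g^*(w_4)\mid w].
\]

\begin{lemma}\label{lem:correct}
Suppose that $|g|\le1$, $|c|=1$, and $d=\|g-c\chi_x\|$ is sufficiently small. Then there are $x'$ with $|x'-x|\le d$ and $r\in[1-4d,1]$ such that $\|S_\alpha g-r\chi_{\alpha x'}\|\le d/3$ for all $\alpha$.
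\end{lemma}

\begin{proof}
Write $g=c\chi_x(1+e)$, and let $e_0+\langle e_1,w\rangle$ be the affine part of $e$. By \eqref{eq:expand},
\[
S_\alpha g=\chi_{\alpha x}\bigl(1+4\re e_0+i\alpha\langle\im e_1,w\rangle+e'\bigr),
\]
where $\|e'\|\le4(\alpha/4)^2d+O(d^{4/3})\le d/4+O(d^{4/3})$. Take $r=1+4\re e_0$ and $x'=x+\im e_1$. Since $|g|\le1$, we have $\re e_0\le0$. The further error from this choice is $O(d^2)$.
\end{proof}

Fix a small constant $h$, and then a constant $\eta$ that is small compared with $h^2$. Given $m$ and $L\ge2$, let $\alpha_t=1-(1-h^2)^t$ for $t<L$, let $\alpha_L=\alpha_{L-1}$, and put $\gamma=1-\alpha_L$. Let $W$ be a finite partition of $\R^m$, viewed as a probability space, and let $\E_W$ be conditional expectation on its cells. By compactness we can choose $W$ so that $\|\E_W\chi_y-\chi_y\|\le\eta$ whenever $|y|\le1/\gamma$.

Let $u\in\R^m$ satisfy $|u|\le h^2$, and put $s=\E_W\chi_u$. Let $R(z)=z/\max(|z|,0.9)$. This map is $10/9$-Lipschitz and moves points of the unit disc by at most $0.1$. For disc-valued functions $g$ on $W$, define
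\[
\Phi_0g=1,\qquad\Phi_tg=R(\E_WS_{\alpha_t}g)\quad(0<t<L),\qquad\Phi_Lg=s\cdot\Phi_{L-1}g .
\]
The maps $\Phi_t$ and $D$ are circuits of constant size. Only $\Phi_L$ reads $s$.

\begin{lemma}\label{lem:isolate}
Suppose that $D(g)\le4h^2$.
\begin{itemize}
\item[(a)] If $\|g-(1-p)\Phi_tg-p\Phi_{t+1}g\|\le\eta$ for some $t<L$ and $p\in[0,1]$, then $D(g)\le h^2$.
\item[(b)] If $\|g-\Phi_Lg\|\le\eta$, then there is a $y$ with $\|g-\chi_y\|\le8\eta$ and $|\gamma y-u|\le h^2/8$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c\chi_x$ be nearest to $g$ in $\C$. Its distance $d$ is $O(h)$, by Lemma~\ref{lem:test}. Take $x'$ from Lemma~\ref{lem:correct}.

(a) For some $j\in\{t,t+1\}$ we have $\re\langle g,\Phi_jg\rangle\ge1-O(h)$. Using $g=\E_Wg$, $\|s-1\|\le h^2$, and $|R(z)-z|\le0.1$, we get $\re\langle g,\chi_{\alpha_jx'}\rangle\ge0.9-O(h)$. Hence $\exp(-(1-\alpha_j)^2|x'|^2/2)\ge0.9-O(h)$, and so $(1-\alpha_j)|x'|\le1/2$. It follows that $(1-\alpha_t)|x'|\le1$, and in particular that $|x'|\le1/\gamma$.

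Put $y_j=\alpha_jx'$ for $j<L$, and $y_L=\alpha_Lx'+u$. For both $j=t$ and $j=t+1$, the choice of $W$ now gives
\begin{equation}\label{eq:contract}
\|\Phi_jg-\chi_{y_j}\|\le\tfrac{10}9(d/3+\eta)+\eta\le d/2+3\eta .
\end{equation}
Also $|y_{t+1}-y_t|\le h^2$, since this difference is $h^2(1-\alpha_t)x'$ or $u$. Therefore
\[
d\le\|g-\chi_{y_t}\|\le d/2+4\eta+h^2 .
\]
So $\|g-\chi_{y_t}\|\le10h^2$, and $D(g)\le900h^4\le h^2$.

(b) Inequality \eqref{eq:contract} holds for $j=L$. With $y=y_L$ it gives $d\le\|g-\chi_y\|\le d/2+4\eta$, so both quantities are at most $8\eta$. Hence $|x'-y|=O(\eta)$. Finally, $\gamma y-u=(1-\gamma)(x'-y)$.
\end{proof}

\subsection{Following a long path}

We cannot simply apply Proposition~\ref{prop:sim} to $\Phi_L$, since $\Phi_L$ may have approximate fixed points with $D(g)$ large. We exclude them by making $t$ an unknown too. It moves forward when $D(g)$ is small and backward when $D(g)$ is large. By Lemma~\ref{lem:isolate}(a), it cannot come to rest along the way. But $L$ is unbounded, so we must run whichever $\Phi_t$ is needed using a circuit of constant size.

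Let $T=\{-10,\ldots,L+10\}$ be the set of \emph{sites}, with shifts taken cyclically. Let $X=(W\times\{\pm1\})^T$, with the product measure, and write its points as $(w_t,z_t)_{t\in T}$. The \emph{component} of a function $f$ on $X$ at site $t$ is the function $f_t(w)=\E[z_tf\mid w_t=w]$ on $W$. By orthogonality, $\sum_t\|f_t\|^2\le\|f\|^2$.

Our unknown is $H=(U,\re Z,\im Z):X\to[-1,1]^3$. The function $U$ marks the current site and $Z$ carries $g$. Put $\mu_t=\E U_t$. Let $\lambda_t=(\mu_t-0.26)^+$ for $0\le t\le L$, and $\lambda_t=0$ otherwise. Since $\lambda_t\le\mu_t^2$, we have $\Lambda=\sum_t\lambda_t\le1$.

\begin{lemma}\label{lem:multi}
Let $|o|\le4$. For $0\le t\le L$, let $\Psi_t:W\to\R$ be the output of a circuit of size $K$ whose inputs are the components of $H$ at sites $t-4,\ldots,t+4$ and two real parameters. For every $\eta'>0$, the function
\[
\sum_t\lambda_t\,z_{t+o}\,\Psi_t(w_{t+o})
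\]
is computed to within $\eta'$ in $L^1(X)$, for all $H$ and all parameters, by a circuit whose size depends only on $K$ and $\eta'$. The same is true with $z_{t+o}$ omitted.
\end{lemma}

\begin{proof}
The function $(\mu-0.26)^+/\mu^2$ is Lipschitz. Apply Lemma~\ref{lem:normal} to $\lambda_t\Psi_t/\mu_t^2$, and multiply by $\mu_t^2$, which is a monomial of degree two. As $\sum_t\mu_t^2\le1$, the errors do not add up. The parameters factor out of the monomials. Group the monomials by the powers of the parameters and by the names and relative sites of their other factors. There are boundedly many groups. After scaling and shifting the index, it suffices to approximate $\sum_{t\in T}z_tM_t(w_t)$, where
\[
M_t(w)=\E\Bigl[\xi_t\prod_{j=1}^qf^j_{t+o_j}(y_{t,j})\Bigm|w\Bigr].
\]
Here $q\ge2$, $|\xi_t|\le1$, and each $f^j$ is a coordinate of $H$. The law of the tuple may depend on $t$, but $q$, $f^j$, and $o_j$ do not.

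Fix a small $\rho>0$. Given $(w,z)\in X$, we sample $q$ points $(w^j,z^j)\in X$, treating the sites independently. Site $t$ is \emph{active} with probability $\rho$. If it is active, draw $(\xi_t,y_{t,1},\ldots,y_{t,q})$ given $w_t$, and draw signs $e_{t,1},\ldots,e_{t,q}$ with density $1+\rho^2z_t\xi_t\prod_je_{t,j}$ relative to the uniform distribution. If it is not, draw all the $y_{t,j}$ and signs independently from their spaces. Put $(y_{t,j},e_{t,j})$ at site $t+o_j$ of the $j$th point. Each of the $q$ points has the law of $X$, so the conditional expectation of $\prod_jf^j(w^j,z^j)$ is a circuit of bounded size.

Expand $f^j(w,z)=\sum_{S\subseteq T}\hat f^j_S(w)\prod_{t\in S}z_t$. Averaging the product over the signs gives
\[
\sum_{S}\Bigl(\prod_{t\in S}\rho^2z_t\xi_t\Bigr)\prod_j\hat f^j_{S+o_j}(w^j),
\]
where $S$ ranges over sets of active sites. We remove the term $S=\emptyset$ by subtracting the same circuit with uniform signs. The terms with $|S|\ge2$ total at most $\rho^4$, by Cauchy--Schwarz and Parseval. Dividing by $\rho^3$, we have computed, to within $\rho$,
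\[
\sum_tz_t\,\E\Bigl[\xi_t\prod_j\hat f^j_{\{t+o_j\}}(w^j)\Bigm|w,\ t\text{ active}\Bigr].
\]
It remains to replace the factors, one at a time, by $f^j_{t+o_j}(y_{t,j})$.

Let $\varphi(w^j)$ be the difference between factor $j$ and its replacement. It has mean zero given coordinate $t+o_j$. So every term of its orthogonal (Efron--Stein) decomposition involves some other coordinate. Condition on everything except the coordinates of $w^j$ that come from inactive sites. This fixes the other factors, and deletes from $\varphi$ each term involving such a coordinate. A term survives with probability at most $\rho$, so what remains has $L^2$ norm at most $\sqrt\rho\,\|\hat f^j_{\{t+o_j\}}\|$. All factors are bounded by $1$. Thus, for any $j'\ne j$, the $L^1$ error is at most
\[
\sqrt\rho\sum_t\|\hat f^j_{\{t+o_j\}}\|\,\|\hat f^{j'}_{\{t+o_{j'}\}}\|\le\sqrt\rho .
\]
The total error is at most $\rho+q\sqrt\rho$. For the last claim, use $1$ in place of $z_t$ in the sampling.
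\end{proof}

\begin{proposition}\label{prop:path}
There are absolute constants $K$ and $\eta'>0$ such that, for all $m$, $L$, and $W$ as above, there is a circuit $\Gamma$ of size $K$ with the following property. If $|u|\le h^2$, $s=\E_W\chi_u$, and $\|H-\clip\Gamma(H,s)\|_1\le\eta'$, then there is a $y$ with $|\gamma y-u|\le h^2/8$ that can be computed to within distance $1/2$ from any function within $\eta'$ of $H$ in $L^1$, without knowing $u$.
\end{proposition}

\begin{proof}
\emph{The map.} Let $b(r)=\frac12\min\{1,(\frac32-|r|)^+\}$. For every real $y$, the \emph{bump} $j\mapsto b(j-y)$ is a probability distribution on the integers. Moreover,
\begin{equation}\label{eq:bump}
b(r)+b(r')\le\tfrac12\ \text{ if }|r-r'|\ge2,\qquad b(r)\ge\tfrac12-\tfrac14r^2 .
\end{equation}
Let $g_t$ be $\sum_{|o|\le4}Z_{t+o}$, projected pointwise onto the unit disc. Let $\go(g)$ be $2$ if $D(g)\le2h^2$ and $-2$ if $D(g)\ge3h^2$, with linear interpolation between. Put $p_t=\lambda_t/\max(\Lambda,0.05)$. Define the \emph{drift} $\sigma$ to be $-2$ if $\Lambda\le0.05$ and $\sum_tp_t\go(g_t)$ if $\Lambda\ge0.1$, again with linear interpolation. Let $c_t$ be the point of $[0,L]$ nearest to $t+\sigma$. Set
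\begin{align*}
\mu'_j&=\sum_tp_t\,b(j-c_t)+\Bigl(1-\sum_tp_t\Bigr)b(j),&U'&=\sum_jz_j\mu'_j,\\
Z'_j&=\sum_tp_t\,b(j-c_t)\,\Phi_tg_t,&Z'&=\sum_jz_jZ'_j(w_j).
\end{align*}
Then $|U'|\le1$ and $|Z'|\le1$.

A circuit of constant size approximates $(U',Z')$ in $L^1$ to any constant accuracy. Indeed, Lemma~\ref{lem:multi}, with the signs omitted and followed by an average, approximates $\Lambda$ and $\sum_t\lambda_t\go(g_t)$, and hence $\sigma$. The pair $(U',Z')$ is Lipschitz in the parameters $\Lambda$ and $\sigma$, since $\sum_t\lambda_t\le1$. Only offsets $|j-t|\le3$ occur in the sums over $t$, and we apply the lemma to each. The exceptions are the terms with $t=L$, which read $s$, and the last term of $\mu'$. These involve boundedly many sites and are computed directly. This defines $\Gamma$.

By choosing the accuracy and $\eta'$, we may therefore assume that $|\mu_j-\mu'_j|\le\eta_1$ and $\|Z_j-Z'_j\|\le\eta_1$ for \emph{every} site $j$, where $\eta_1<0.01$ is a constant as small as we wish.

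\emph{Its fixed points.} Call $t$ \emph{heavy} if $\lambda_t>0$. Then $\mu'_t>1/4$. Since $\mu'$ is a mixture of bumps, \eqref{eq:bump} shows that there are at most two heavy sites, and that they are adjacent.

We claim that if $\sigma=-2$, then $0$ is the only heavy site and $\Lambda>0.2$. If $t$ is the largest heavy site, all bumps in $\mu'$ are centered at or below $(t-2)^+$. So $t\le(t-2)^++1$, that is, $t\le1$. Thus, whether or not there is a heavy site, all bumps are centered at $0$. Hence $\mu'_0=1/2$ and $\mu'_1=1/4$, which proves the claim.

In particular $\Lambda>0.05$, so $\sum_tp_t=1$. Thus $\mu'$ mixes at most two bumps, whose centers are at most $1$ apart. By \eqref{eq:bump}, the integer $j$ nearest to their weighted mean has $\mu'_j\ge\frac12-\frac14(\frac14+\frac14)=\frac38$. Therefore $\Lambda>0.1$ and $\sigma=\sum_tp_t\go(g_t)$.

Let $g=\sum_jZ'_j=\sum_tp_t\Phi_tg_t$. Every $j$ with $Z'_j\ne0$ is within $4$ of each heavy site $t$, so $\|g_t-g\|\le9\eta_1$. Circuits are Lipschitz, so for small $\eta_1$ we have $\|g-\sum_tp_t\Phi_tg\|\le\eta$, and $|D(g_t)-D(g)|\le h^2$ for heavy $t$.

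If $D(g)>4h^2$, then $\sigma=-2$. The claim gives $g=\Phi_0g_0=1$, so $D(g)=0$, a contradiction. Hence $D(g)\le h^2$, by Lemma~\ref{lem:isolate}(a), and $\sigma=2$. The mirror image of the claim's proof, using $\sum_tp_t=1$, shows that $L$ is the only heavy site. So $\|g-\Phi_Lg\|\le\eta$, and Lemma~\ref{lem:isolate}(b) supplies $y$.

Given an approximation to $H$, form the sum of the components of its $Z$-part at sites $L-4,\ldots,L+4$. If $\eta_1$ and $\eta'$ are small, this is within $\eta$ of $g$, and so within $9\eta$ of $\chi_y$. Choose any $y'$ for which it is within $9\eta$ of $\chi_{y'}$. Then $\|\chi_y-\chi_{y'}\|\le18\eta$, so $|y-y'|\le1/2$.
\end{proof}

\subsection{The cost of agreeing}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:sim} with the constants of Proposition~\ref{prop:path}. The resulting $\delta_0$ and $C$ depend only on $G$. Put $\delta=\delta_0/(6n)$. We may assume that $\eps\le\delta$.

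Choose a small $\pi\in(0,1/2)$, let $m=\lceil200/\pi\rceil$, and choose $L$ so that $\gamma\le h^2/(4m)$. The two propositions, with $\zeta=\eps/2$, give a frame with some number $N_0$ of states. A string $b\in\{\pm1\}^m$ determines a vector $u=h^2b/\sqrt m$, and hence an interpretation on this frame.

Given $N\ge N_0$, take $M=\lfloor N/N_0\rfloor$ disjoint, equally likely copies of the frame. A string $\mathbf b\in\{\pm1\}^{mM}$ determines an interpretation on their union. Choose $\mathbf b$ uniformly, and obtain $\mathbf b'$ by flipping each entry independently with probability $\pi$. Player~2 gets the interpretation for $\mathbf b'$, and everyone else gets that for $\mathbf b$. Let $\mathcal E$ be the event that at most a fraction $2\pi$ of the entries are flipped. It has probability at least $1/2$. On $\mathcal E$, Proposition~\ref{prop:sim}(a) and concavity of the square root bound the ambiguity by $O(C\sqrt\pi)+\eps/2$. We choose $\pi$ so that this is at most $\eps$. Our distribution is that of the interpretations conditional on $\mathcal E$.

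Fix a $k$-bit protocol. By averaging, we may fix its randomness. Let $P$ be the unconditional probability that $\mathcal E$ occurs and the protocol reaches a $\delta$-equilibrium. When this happens, the regrets under player~1's interpretation sum to at most $3n\delta=\delta_0/2$. So on a set $S$ of at least $M/2$ copies, the profile is a $\delta_0$-equilibrium for that interpretation.

Consider a copy in $S$, and let $b$ be its part of $\mathbf b$. From their own strategies, players 1 and 2 compute points $y_1,y_2$ with $|y_1-y_2|\le1$ and $|\gamma y_1-u|\le h^2/4$. The vectors $V_i=\gamma\sqrt m\,y_i/h^2$ satisfy
\[
|V_1-b|\le\sqrt m/4,\qquad\sum_{j=1}^m|V_{1,j}-V_{2,j}|\le1/4 .
\]
Let both players round their vectors to signs, using a common threshold uniform in $[-1/2,1/2]$. Player~1's string differs from $b$ in at most $m/4$ places. With probability at least $1/2$, player~2 gets exactly the same string. Using independent thresholds, they agree on all the copies in $S$ with probability at least $2^{-M}$.

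There are at most $2^k$ transcripts and $2^M$ sets $S$. Fix the most successful transcript, set, and thresholds. We obtain functions $A(\mathbf b)$ and $B(\mathbf b')$ with values in $\{\pm1\}^{m|S|}$. With probability at least $2^{-k-2M}P$, they are equal and differ from the restriction of $\mathbf b$ to $S$ in at most a quarter of the places.

For a string $a$, let $A_a$ be the set of those $\mathbf b$ for which $A(\mathbf b)=a$ and $a$ is this close to $\mathbf b$. Let $B_a=\{\mathbf b':B(\mathbf b')=a\}$. By Hoeffding's inequality, $\Pr(A_a)\le e^{-m|S|/8}\le e^{-mM/16}$. With $\rho=1-2\pi$, the hypercontractive inequality on the cube \cite{OD14} gives
\[
\Pr(\mathbf b\in A_a,\ \mathbf b'\in B_a)\le\Pr(A_a)^{1/(1+\rho^2)}\Pr(B_a)^{1/2}.
\]
We have $1/(1+\rho^2)\ge1/2+\pi/2$, and $\sum_a\Pr(A_a)^{1/2}\Pr(B_a)^{1/2}\le1$. Summing over $a$,
\[
2^{-k-2M}P\le e^{-\pi mM/32}\le2^{-9M}.
\]
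If $k\le M$, the probability of success conditional on $\mathcal E$ is thus at most $2P\le2^{-M}$. So we can take $c=1/(2N_0)$.
\end{proof}

\section{Discussion}\label{sec:disc}

We have shown that, for rich games that are generic or $2\times2$, coping with slight ambiguity costs either a bounded number of bits or, in the worst case, a number proportional to the size of the state space. Among generic rich games, only strategic complementarity gives the first alternative.

It is natural to respond by enlarging the model. The players could have a common prior over each other's interpretations and play a Bayesian equilibrium of the larger game. But this is a protocol that uses no bits, so Theorem~\ref{thm:lower} applies to it. In a fragile game, with our frame and distribution, it is overwhelmingly likely that some player would gain more than $\delta$ by being told how the others interpret the language. The value of that information does not vanish as the interpretations approach each other. In this sense, the translation of \cite{HK14} removes ambiguity for the modeler, but not for the players.

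Several questions remain. We have not classified larger nongeneric games, although Theorems~\ref{thm:upper} and~\ref{thm:lower} apply to many of them, and our lower bound needs richness. The constants are also poor. The regret $\delta$ is very small, and $c$ decreases rapidly with $\eps$; we do not know the correct rate. Finally, the frames in the lower bound are specially constructed. It would be interesting to know on which natural information structures every game can be played in an ambiguous language.

\end{document}
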